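\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\newcommand{\E}{\mathbb{E}}
\newcommand{\asto}{\to_{a.s.}}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bC}{\mathbf{C}}
\newcommand{\bH}{\mathbf{H}}\newcommand{\bI}{\mathbf{I}}\newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}}\newcommand{\bQ}{\mathbf{Q}}\newcommand{\bT}{\mathbf{T}}
\newcommand{\bX}{\mathbf{X}}\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bS}{\bm{\Sigma}}\newcommand{\bO}{\bm{\Omega}}
\newcommand{\bmu}{\bm{\mu}}\newcommand{\bth}{\bm{\theta}}
\newcommand{\ba}{\mathbf{a}}\newcommand{\bd}{\mathbf{d}}\newcommand{\br}{\mathbf{r}}
\newcommand{\bt}{\mathbf{t}}\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}\newcommand{\bx}{\mathbf{x}}\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

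\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Short Proof of the Large Dimensional Error Formula\\ for Regularized Discriminant Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Elkhalil, Kammoun, Couillet, Al-Naffouri and Alouini found a deterministic equivalent for the misclassification rate of regularized quadratic discriminant analysis on a Gaussian mixture whose dimension is comparable to the training size. We give a short proof of their theorem that assumes no result from random matrix theory. Every estimate we need is read from one expected determinant, which is given exactly by a contour integral. Laplace's method evaluates the integral, and Gaussian concentration removes the expectation. The convergence is obtained almost surely, and it extends to unbalanced classes with arbitrary bounded covariances. A non-degeneracy condition, implicit in the original proof, is stated and shown to be indispensable. The same determinant also gives the companion theorem on regularized linear discriminant analysis, with a corrected variance.
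\end{abstract}

\section{Introduction}

Linear and quadratic discriminant analysis (LDA and QDA) are the Bayes rules for two Gaussian classes with equal and with distinct covariance matrices. Both involve inverse covariances, which must be learned from the training data. When the dimension $p$ is comparable to the training size $n$, the sample covariances are shrunk towards the identity before inversion. The resulting classifiers are called R-LDA and R-QDA.

For a common covariance matrix, the error of R-LDA in this regime was studied in \cite{zollanvari,dobriban,wang}. Distinct covariances were treated by Elkhalil \emph{et al.} \cite{source}, whose main contribution is a deterministic equivalent of the R-QDA error \cite[Theorem 2]{source}. Their argument was adapted to a modified classifier in \cite{bejaoui}. Given the training data, the R-QDA score is nearly Gaussian, and the difficulty is to find its mean and variance. For the resolvent $\bQ$ of a sample covariance matrix, this requires
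\begin{equation}\label{four}
\log|\bQ| \text{ and } \tr\bA\bQ \text{ up to } o(\sqrt p),\qquad
\tr(\bA\bQ)^2 \text{ up to } o(p),\qquad
\bu^\top\bQ\bu \text{ up to } o(1).
\end{equation}

For these estimates, \cite{source} relies on the results and techniques of \cite{hachem}, and it omits the proof of the third. The method of \cite{hachem} has several stages. One derives an approximate equation for $\E\bQ$, compares its solution with that of the exact equation, integrates over the regularization parameter to reach the log-determinant, and derives further equations for products of two resolvents. The mixture model needed for R-LDA is analyzed by related methods in \cite{gram}. Later works give quantitative resolvent estimates for much more general data \cite{chouard,stark}. They reach products of resolvents by additional leave-one-out bounds \cite{stark}, or by differentiating a first order equivalent, as in \cite{latourelle} and in the work of Louart described in \cite[Section 1.1]{stark}.

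We start from the determinant instead. The expectation of $|\bQ^{-1}+\bM|$ is known exactly for every $\bM$, and for R-QDA it is an integral in one variable. The familiar fixed point equation only specifies the radius of the contour. Taking $\bM=\mathbf 0$, $\bM=\bu\bu^\top$ and $\bM$ proportional to $\bA/\sqrt p$ gives all of \eqref{four}. None of the four stages above is needed.

The ingredients have been used before. The exact formula is the mixed characteristic polynomial identity of Marcus, Spielman and Srivastava \cite{mss}, whose short proof we include. The asymptotic analysis of averaged characteristic polynomials is a classical subject, see \cite{kosters} and its references, and expected determinants serve as upper bounds on channel capacity \cite{gao}. Concentration is used in \cite{bbm} to deduce expected determinants from spectral information, which is the direction opposite to ours. The limiting formulas and the reduction of the error to \eqref{four} are due to \cite{source}. Our contribution is to observe that a perturbation $\bM$ of bounded Frobenius norm is small enough to leave the contour unchanged and to let the expectation be removed, yet large enough to determine \eqref{four}.

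The paper contains the following results.
\begin{itemize}
\item We prove one determinant estimate and deduce \eqref{four} from it. Its only non-elementary input is the Gaussian concentration inequality.
\item We obtain \cite[Theorem 2]{source} with almost sure convergence, and we show that the non-degeneracy used in its original proof must be part of the statement.
\item We obtain a corrected form of the R-LDA result \cite[Theorem 1]{source} from the same estimate.
\end{itemize}
Section \ref{sec:model} recalls the classifiers, Section \ref{sec:results} states the results and Section \ref{sec:conclusion} concludes. The proof of the R-QDA theorem consists of Appendix \ref{app:det}, Corollary \ref{cor} and Appendix \ref{app:qda}. Appendix \ref{app:lda} concerns R-LDA only.

\textbf{Notations:} We write $|\bA|$ for the determinant, and $\|\bA\|$, $\|\bA\|_F$, $\|\bA\|_*$ for the spectral, Frobenius and nuclear norms. The expression $\tr(\bA)^2$ means $\tr(\bA^2)$. The standard normal distribution function is $\Phi$, and $\imath^2=-1$. All limits are taken as $p\to\infty$. We write $U\simeq U'$ if $\sum_p\mathbb P(|U-U'|>\varepsilon)<\infty$ for every $\varepsilon>0$. By the Borel--Cantelli lemma, this implies $U-U'\asto0$.

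\section{Discriminant Analysis for Binary Classification}\label{sec:model}

An observation from class $\mathcal C_i$, $i\in\{0,1\}$, has the form $\bx=\bmu_i+\bS_i^{1/2}\bz$, with $\bS_i\succeq0$ and $\bz\sim\mathcal N(\mathbf 0,\bI_p)$. We put $\bmu=\bmu_0-\bmu_1$. The priors $\pi_i$ are bounded away from zero. The training set consists of $n=n_0+n_1$ independent observations, of which $n_i$ come from $\mathcal C_i$. Let $\hat\bmu_i$ be the sample means and $\widehat\bS_i$ the sample covariances, normalized by $N_i=n_i-1$. The pooled covariance is $\widehat\bS=(N_0\widehat\bS_0+N_1\widehat\bS_1)/(n-2)$. For a fixed $\gamma>0$, set
\[
\bH_i=(\bI+\gamma\widehat\bS_i)^{-1},\qquad \bH=(\bI+\gamma\widehat\bS)^{-1}.
\]
The scores of the two classifiers are
\begin{align*}
W^{\rm QDA}(\bx)&=\frac12\log\frac{|\bH_0|}{|\bH_1|}-\frac12(\bx-\hat\bmu_0)^\top\bH_0(\bx-\hat\bmu_0)+\frac12(\bx-\hat\bmu_1)^\top\bH_1(\bx-\hat\bmu_1)-\log\frac{\pi_1}{\pi_0},\\
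W^{\rm LDA}(\bx)&=\Big(\bx-\frac{\hat\bmu_0+\hat\bmu_1}{2}\Big)^\top\bH(\hat\bmu_0-\hat\bmu_1)-\log\frac{\pi_1}{\pi_0}.
\end{align*}
A positive score selects $\mathcal C_0$. For either score, the conditional error on class $\mathcal C_i$ is
\[
\epsilon_i=\mathbb P\big[(-1)^iW(\bx)<0\ \big|\ \bx\in\mathcal C_i,\ \text{training set}\big].
\]
We use two textbook facts on Gaussian samples \cite{anderson}. The sample means are independent of the sample covariances, and $N_i\widehat\bS_i$ has the law of $\bS_i^{1/2}\bZ_i\bZ_i^\top\bS_i^{1/2}$, where $\bZ_i$ is a $p\times N_i$ matrix of independent standard normal entries.

\section{Main Results}\label{sec:results}

Two assumptions are in force throughout, for $i\in\{0,1\}$.

\begin{assumption}[Data scaling]\label{as:data}
The ratio $n_i/p$ is bounded away from $0$ and $\infty$.
\end{assumption}
\begin{assumption}[Covariance scaling]\label{as:cov}
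$\|\bS_i\|=O(1)$.
\end{assumption}

\subsection{Deterministic Equivalent of a Perturbed Determinant}

Let $J$ be a non-empty subset of $\{0,1\}$. For $j\in J$, let $\bC_j\succeq0$ be deterministic with $\|\bC_j\|=O(1)$. With independent matrices $\bZ_j$ as above, define
\[
\bX=\big[N_j^{-1/2}\bC_j^{1/2}\bZ_j\big]_{j\in J},\qquad \bQ=(\bI+\bX\bX^\top)^{-1},
\]
where the blocks of $\bX$ are placed side by side. Let $\bt=(t_j)_{j\in J}$ be the unique positive solution (see Appendix \ref{app:det}) of
\begin{equation}\label{fixed}
t_j\tr\bC_j\bT=n_j(1-t_j),\qquad \bT=\Big(\bI+\sum_{k\in J}t_k\bC_k\Big)^{-1}.
\end{equation}
With $\bK_j=t_j\bC_j/\sqrt{n_j}$, define a scalar $V$, a matrix $\bO$ and a vector $\ba(\bM)$ by
\[
V=-\log|\bT|+\sum_{j\in J}n_j(t_j-1-\log t_j),\qquad
\Omega_{jk}=\tr\bK_j\bT\bK_k\bT,\qquad
a_j(\bM)=\tr\bK_j\bT\bM\bT,
\]
and put $q(\bM)=\ba(\bM)^\top(\bI-\bO)^{-1}\ba(\bM)$. For R-QDA the set $J$ has one element, so $\bt$, $\bO$ and $\ba$ are scalars.

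\begin{proposition}\label{prop}
Let $\bM\succeq0$ be deterministic with $\|\bM\|_F=O(1)$. Then
\begin{align}
p^{-1/2}\log|\bQ|&\simeq-p^{-1/2}V,\label{logdet}\\
\log|\bI+\bM\bQ|&\simeq\log|\bI+\bM\bT|-\tfrac12q(\bM).\label{master}
\end{align}
\end{proposition}
\begin{proof}
The proof is given in Appendix \ref{app:det}.
\end{proof}

\begin{corollary}\label{cor}
Let the vector $\bu$ and the matrix $\bA\succeq0$ be independent of $\bQ$, with $\|\bu\|$ and $\|\bA\|$ bounded by a constant. Then
\begin{equation}\label{three}
\bu^\top\bQ\bu\simeq\bu^\top\bT\bu,\qquad
\frac{\tr\bA\bQ}{\sqrt p}\simeq\frac{\tr\bA\bT}{\sqrt p},\qquad
\frac{\tr(\bA\bQ)^2}{p}\simeq\frac{\tr(\bA\bT)^2+q(\bA)}{p}.
\end{equation}
\end{corollary}
\begin{proof}
Suppose first that $\bu$ and $\bA$ are deterministic. For $\bM=\bu\bu^\top$ we have $q(\bM)=O(1/p)$, since $\|\bK_j\|=O(p^{-1/2})$ and $(\bI-\bO)^{-1}$ is bounded by \eqref{gap}. Thus \eqref{master} reads $\log(1+\bu^\top\bQ\bu)\simeq\log(1+\bu^\top\bT\bu)$, which gives the first claim. For $\bM=s\bA/\sqrt p$, expand both logarithms in \eqref{master} to second order. The remainders are $O(p^{-1/2})$, so
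\[
s\,\frac{\tr\bA\bQ-\tr\bA\bT}{\sqrt p}-\frac{s^2}{2}\,\frac{\tr(\bA\bQ)^2-\tr(\bA\bT)^2-q(\bA)}{p}\simeq0.
\]
Taking $s=1$ and $s=2$ gives the other two claims.

If $\bu$ and $\bA$ are random, condition on them. The probability of a deviation larger than $\varepsilon$ is at most its supremum over deterministic inputs. These suprema are summable, because a deterministic sequence of inputs can be chosen to come within $2^{-p}$ of them.
\end{proof}

\subsection{Asymptotic Performance of R-QDA}

\subsubsection{Technical Assumptions}
We add the following conditions.

\begin{assumption}[Mean scaling]\label{as:mean}
$\|\bmu\|^2=O(\sqrt p)$.
\end{assumption}
\begin{assumption}[Non-degeneracy]\label{as:nondeg}
$\liminf p^{-1}\tr\bS_i>0$ for the class $i$ under consideration.
\end{assumption}
\begin{assumption}[Balanced and close classes]\label{as:close}
For large $p$, $n_0=n_1$. Apart from $O(\sqrt p)$ bounded ones, the eigenvalues of $\bS_0-\bS_1$ are $O(p^{-1/2})$.
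\end{assumption}

Assumptions \ref{as:data}--\ref{as:mean} and \ref{as:close} follow from Assumptions 5--8 of \cite{source}. Assumption \ref{as:nondeg} is not listed there, but the proof uses it. It is part of hypothesis (A2) of \cite{hachem}, and it says exactly that the denominator in \eqref{qda} below stays away from zero. Remark \ref{rem:counter} shows that the theorem is false without it.

\subsubsection{Deterministic Equivalents}
The matrix $\bH_j$ has the law of $\bQ$ for $J=\{j\}$ and $\bC_j=\gamma\bS_j$. Writing $t_j=(1+\gamma\delta_j)^{-1}$ turns \eqref{fixed} into
\[
\delta_j=\frac1{n_j}\tr\bS_j\bT_j,\qquad \bT_j=\Big(\bI+\frac{\gamma}{1+\gamma\delta_j}\bS_j\Big)^{-1}.
\]
Put $\phi_j=n_j^{-1}\tr\bS_j^2\bT_j^2$ and $\tilde\phi_j=(1+\gamma\delta_j)^{-2}$. Then $\bO=\gamma^2\phi_j\tilde\phi_j$, while $V$ and $q(\bS_i)$ become
\[
V_j=-\log|\bT_j|+n_j\log(1+\gamma\delta_j)-\frac{\gamma n_j\delta_j}{1+\gamma\delta_j},\qquad
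q_{ij}=\frac{\gamma^2\tilde\phi_j\,[\tr\bS_i\bS_j\bT_j^2]^2}{n_j(1-\gamma^2\phi_j\tilde\phi_j)}.
\]
In this notation, the three quantities of \cite{source} are
\begin{align*}
\overline\xi_i&=\frac{V_0-V_1+(-1)^{i+1}\bmu^\top\bT_{1-i}\bmu}{\sqrt p},\qquad
\overline b_i=\frac{\tr\bS_i(\bT_1-\bT_0)}{\sqrt p},\\
\overline B_i&=\frac1p\Big[\frac{n_i\phi_i}{1-\gamma^2\phi_i\tilde\phi_i}+\tr\bS_i^2\bT_{1-i}^2+q_{i,1-i}-2\tr\bS_i\bT_1\bS_i\bT_0\Big].
\end{align*}
We also use the variant
\[
B_i^\star=\frac1p\Big[\tr\big(\bS_i(\bT_1-\bT_0)\big)^2+q_{i0}+q_{i1}\Big].
\]

\begin{theorem}\label{thm:qda}
Under Assumptions \ref{as:data}--\ref{as:close}, for $i\in\{0,1\}$,
\begin{equation}\label{qda}
\epsilon_i^{\rm QDA}-\Phi\Bigg((-1)^i\,\frac{\overline\xi_i-\overline b_i}{\sqrt{2\overline B_i}}\Bigg)\asto0.
\end{equation}
With $B_i^\star$ in place of $\overline B_i$, the same convergence holds without Assumption \ref{as:close}.
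\end{theorem}
\begin{proof}
The proof is given in Appendix \ref{app:qda}.
\end{proof}

\begin{remark}
Under Assumption \ref{as:close}, $\overline\xi_i$ and $\overline b_i$ are bounded, so the error stays away from $0$ and $1$. This is \cite[Proposition 2]{source}. Our proof does not need it, but it can be checked quickly. Put $\nu=\gamma\|\bS_0-\bS_1\|_*=O(\sqrt p)$. By Appendix \ref{app:det}, $V_j$ is the minimum over $0<t\le1$ of $\log|\bI+\gamma t\bS_j|+n_j(t-1-\log t)$, so $|V_0-V_1|\le\nu$. Next, $t_j$ solves
\[
n_jt-\tr\big[(\bI+\gamma t\bS_j)^{-1}\big]=n_j-p.
\]
The left sides for $j=0,1$ have slope at least $n_0$ and differ by at most $\nu$ on $(0,1]$. Hence $|t_0-t_1|\le\nu/n_0$, and $\|\bT_0-\bT_1\|_*\le\gamma\|t_0\bS_0-t_1\bS_1\|_*=O(\sqrt p)$.
\end{remark}

\begin{remark}\label{rem:counter}
Assumption \ref{as:nondeg} cannot be dropped. Take $\gamma=1$, $n_0=n_1=p$, $\pi_0=\pi_1$ and $\bS_1=\mathbf 0$. Let $\bS_0$ be an orthogonal projector of rank $k=\lfloor\sqrt p\rfloor$, and let $\bmu$ lie in its range, with $\|\bmu\|^2=k(\log2-\frac12)+\sqrt k$. The other assumptions hold. Both $\|\widehat\bS_0-\bS_0\|_F$ and $\tr(\widehat\bS_0-\bS_0)$ have bounded second moments. For $\bx=\bmu_0+\bz$, with $\bz$ standard normal on the range of $\bS_0$, it follows that
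\[
2W^{\rm QDA}(\bx)=\tfrac12(\|\bz\|^2-k)+2\bmu^\top\bz+\sqrt k
\]
up to a term bounded in probability. So $\epsilon_0^{\rm QDA}$ tends in probability to $\Phi(-(4\log2-\frac32)^{-1/2})\approx0.19$. On the other hand, $t_0=1-O(k/p)$ gives $\sqrt p(\overline\xi_0-\overline b_0)=-\sqrt k+O(1)$ and $p\overline B_0=k/4+O(1)$. Thus \eqref{qda} would predict $\Phi(-\sqrt2)\approx0.08$.
\end{remark}

\subsection{Asymptotic Performance of R-LDA}

Given the training set, $W^{\rm LDA}$ is Gaussian on class $\mathcal C_i$, with mean $G_i-\log(\pi_1/\pi_0)$ and variance $D_i$, where
\[
G_i=\Big(\bmu_i-\frac{\hat\bmu_0+\hat\bmu_1}{2}\Big)^\top\bH(\hat\bmu_0-\hat\bmu_1),\qquad
D_i=(\hat\bmu_0-\hat\bmu_1)^\top\bH\bS_i\bH(\hat\bmu_0-\hat\bmu_1).
\]
The matrix $\bH$ has the law of $\bQ$ for $J=\{0,1\}$ and $\bC_j=\gamma N_j\bS_j/(n-2)$. With the corresponding $\bT$, $\bK_j$, $\bO$ and $\ba$, define
\begin{gather}
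\widetilde\bT_i=\bT(\bS_i+v_0\bK_0+v_1\bK_1)\bT,\qquad \bv=(\bI-\bO)^{-1}\ba(\bS_i),\label{Ttilde}\\
\overline G_i=\frac{(-1)^i}{2}\bmu^\top\bT\bmu-\frac{\tr\bS_0\bT}{2n_0}+\frac{\tr\bS_1\bT}{2n_1},\qquad
\overline D_i=\bmu^\top\widetilde\bT_i\bmu+\frac{\tr\bS_0\widetilde\bT_i}{n_0}+\frac{\tr\bS_1\widetilde\bT_i}{n_1}.\notag
\end{gather}

\begin{theorem}\label{thm:lda}
Let Assumptions \ref{as:data} and \ref{as:cov} hold, and let $\|\bmu\|=O(1)$. Then $G_i-\overline G_i\asto0$ and $D_i-\overline D_i\asto0$. If $\liminf\overline D_i>0$, then
\[
\epsilon_i^{\rm LDA}-\Phi\Bigg((-1)^i\,\frac{\log(\pi_1/\pi_0)-\overline G_i}{\sqrt{\overline D_i}}\Bigg)\asto0.
\]
\end{theorem}
\begin{proof}
The proof is given in Appendix \ref{app:lda}.
\end{proof}

\begin{remark}
Apart from using finite-size ratios instead of their limits, this statement differs from \cite[Theorem 1]{source} in two places. First, the ratio of the priors is inverted there, in disagreement with the exact conditional error recalled in the same paper. Second, the coefficients $R_0,R_1$ printed there are what \eqref{Ttilde} gives if all four traces $\tr\bS_j\bT\bS_k\bT$ are replaced by $\tr\bS_0\bT\bS_1\bT$. This is harmless for equal covariances, but not in general. For $\bS_0=\bI$, $\bS_1=\mathbf 0$ and $i=0$, those coefficients vanish, whereas $v_0\bK_0=\Omega_{00}(1-\Omega_{00})^{-1}\bI$ stays away from zero. The full $2\times2$ system also appears in \cite[Proposition 6]{gram}.
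\end{remark}

\section{Concluding Remarks}\label{sec:conclusion}

The mean and the variance of the R-QDA score both come from the expansion of one determinant. The fixed point equation cancels the leading linear term in a contour integral, and the factor $(1-\gamma^2\phi_j\tilde\phi_j)^{-1}$ in $\overline B_i$ is the variance of the Gaussian weight that remains. The proof depends on concentration, so it does not replace estimates such as those of \cite{stark}, which hold under moment conditions. We have not revisited the consistent error estimators of \cite[Section IV]{source}.

\appendices

\section{Proof of Proposition \ref{prop}}\label{app:det}

\subsection{Preliminaries}

We use Gaussian concentration in the following form \cite[Theorems 5.5 and 5.6]{blm}. If $f$ is an $\ell$-Lipschitz function of a standard Gaussian vector and $f^\circ=f-\E f$, then for all real $s$ and all $\varepsilon>0$,
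\begin{equation}\label{conc}
\E e^{sf^\circ}\le e^{s^2\ell^2/2},\qquad \mathbb P(|f^\circ|>\varepsilon)\le2e^{-\varepsilon^2/(2\ell^2)}.
\end{equation}

Consider the polynomial
\[
P(\bw)=\Big|\bI+\bM+\sum_jw_j\bC_j\Big|.
\]
Its coefficients are non-negative, by the Cauchy--Binet formula for the matrix with blocks $(\bI+\bM)^{1/2}$ and $\sqrt{w_j}\,\bC_j^{1/2}$. For $\bM=\mathbf 0$, the function $\log P(\bt)+\sum_jn_j(t_j-1-\log t_j)$ is therefore strictly convex and coercive in the variables $\log t_j$. Its critical point equation is \eqref{fixed}. So \eqref{fixed} has exactly one positive solution, and $V$ is the minimum value.

Since $t_j=(1+n_j^{-1}\tr\bC_j\bT)^{-1}$ and $0\prec\bT\preceq\bI$, we have $\tau\le t_j\le1$ for a constant $\tau>0$. In particular, $\|\bK_j\|=O(p^{-1/2})$, $\|\bK_j\|_F=O(1)$ and $\ba(\bM)=O(1)$. The matrix $\bO$ is a Gram matrix with non-negative entries, and
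\[
\sum_k\Omega_{jk}\sqrt{n_k}=\tr\bK_j(\bT-\bT^2)\le\tr\bK_j\bT=(1-t_j)\sqrt{n_j}.
\]
Its spectral radius is thus at most $1-\tau$, that is,
\begin{equation}\label{gap}
\tau\bI\preceq\bI-\bO\preceq\bI.
\end{equation}

\subsection{The Expected Determinant}

For any square matrix $\bA$ and $\by\sim\mathcal N(\mathbf 0,\bC/N)$,
\[
\E|\bA+\by\by^\top|=|\bA|+N^{-1}\tr(\bC\adj\bA)=(1+N^{-1}\partial_w)\,|\bA+w\bC|\,\Big|_{w=0}.
\]
Averaging over the columns of $\bX$ one at a time gives $\E|\bI+\bM+\bX\bX^\top|=\prod_j(1+N_j^{-1}\partial_{w_j})^{N_j}P(\mathbf 0)$, as in \cite{mss}. For a polynomial $f$, the number $(1+N^{-1}\partial_w)^Nf(0)$ is $N!/N^N$ times the coefficient of $w^N$ in $e^{Nw}f(w)$. Indeed, for $f=w^k$ both equal $N(N-1)\cdots(N-k+1)/N^k$. Cauchy's formula now gives
\begin{equation}\label{exact}
\E|\bI+\bM+\bX\bX^\top|=\oint P(\bw)\prod_j\frac{N_j!\,e^{N_jw_j}}{(N_jw_j)^{N_j}}\,\frac{dw_j}{2\pi\imath w_j}.
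\end{equation}

Whatever $\bM$ is, we integrate over the circles $w_j=t_je^{\imath\theta_j/\sqrt{N_j}}=t_j(1+\zeta_j)$, $|\theta_j|\le\pi\sqrt{N_j}$. Factoring out the value at $\bth=\mathbf 0$ and using $P(\bt)=|\bT|^{-1}|\bI+\bM\bT|$, we get
\begin{equation}\label{factor}
\E|\bI+\bM+\bX\bX^\top|=\Gamma\,|\bI+\bM\bT|\int\psi(\bth)\,d\bth,
\end{equation}
where
\[
\Gamma=\frac1{|\bT|}\prod_j\frac{N_j!\,e^{N_jt_j}}{2\pi\sqrt{N_j}\,(N_jt_j)^{N_j}},\qquad
\psi(\bth)=\frac{P(\bw)}{P(\bt)}\prod_j\frac{e^{N_jt_j\zeta_j}}{(1+\zeta_j)^{N_j}},
\]
and $\psi$ is set to zero outside the range of integration. The constant $\Gamma$ does not depend on $\bM$, and $\log\Gamma=V+O(1)$ by Stirling's formula. Since $P$ has non-negative coefficients, $|P(\bw)|\le P(\bt)$. Hence
\begin{equation}\label{dom}
|\psi(\bth)|\le\exp\Big(-\sum_jN_jt_j\Big(1-\cos\frac{\theta_j}{\sqrt{N_j}}\Big)\Big)\le e^{-2\tau\|\bth\|^2/\pi^2}.
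\end{equation}

Now fix $\bth$ and put $\eta_j=\sqrt{n_j}\,\zeta_j$, so that $\eta_j\to\imath\theta_j$. Write $\ba=\ba(\bM)$ and
\[
\bT_M=(\bT^{-1}+\bM)^{-1}=\bT-\bT\bM\bT_M=\bT-\bT\bM\bT+\bT\bM\bT_M\bM\bT.
\]
Since $\|\bM\|_F=O(1)$, the bounds on $\bK_j$ and \eqref{fixed} give
\[
\tr\bK_j\bT_M=(1-t_j)\sqrt{n_j}-a_j+O(p^{-1/2}),\qquad
\tr\bK_j\bT_M\bK_k\bT_M=\Omega_{jk}+O(p^{-1/2}).
\]
We have $P(\bw)/P(\bt)=|\bI+\sum_j\eta_j\bK_j\bT_M|$, and the sum has norm $O(p^{-1/2})$. Expanding the logarithms to second order yields
\begin{align*}
\log\frac{P(\bw)}{P(\bt)}&=\sum_j\big[(1-t_j)\sqrt{n_j}-a_j\big]\eta_j-\frac12\sum_{j,k}\Omega_{jk}\eta_j\eta_k+O(p^{-1/2}),\\
N_j\big[t_j\zeta_j-\log(1+\zeta_j)\big]&=-(1-t_j)\sqrt{n_j}\,\eta_j+\frac12\eta_j^2+O(p^{-1/2}).
\end{align*}
The terms of order $\sqrt p$ cancel, leaving
\[
\psi(\bth)=\exp\Big(-\imath\,\ba^\top\bth-\frac12\bth^\top(\bI-\bO)\bth\Big)+o(1).
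\]
By \eqref{gap} and \eqref{dom}, dominated convergence applies to the $o(1)$ term. The Gaussian integral gives
\[
\int\psi(\bth)\,d\bth=\Big|\frac{\bI-\bO}{2\pi}\Big|^{-1/2}e^{-q(\bM)/2}+o(1),
\]
and the main term is bounded away from $0$ and $\infty$.

Put $L=-\log|\bQ|$ and $\Lambda=\log|\bI+\bM\bQ|$, so that $e^{L+\Lambda}=|\bI+\bM+\bX\bX^\top|$. Using \eqref{factor} once with $\mathbf 0$ and once with $\bM$, we obtain
\begin{equation}\label{annealed}
\log\E e^L=V+O(1),\qquad
\log\frac{\E e^{L+\Lambda}}{\E e^L}=\log|\bI+\bM\bT|-\frac12q(\bM)+o(1).
\end{equation}

\subsection{Proof of \eqref{logdet} and \eqref{master}}

The gradients of $L$ and $\Lambda$ with respect to $\bX$ are
\[
2\bQ\bX\qquad\text{and}\qquad-2(\bQ^{-1}+\bM)^{-1}\bM\bQ\bX.
\]
The singular values of $2\bQ\bX$ have the form $2\sigma/(1+\sigma^2)\le1$. The two gradients thus have Frobenius norms at most $\sqrt p$ and $\|\bM\|_F$. As functions of the $\bZ_j$, it follows that $L$ is $O(1)$-Lipschitz and $\Lambda$ is $O(p^{-1/2})$-Lipschitz. By \eqref{conc}, $p^{-1/2}L^\circ\simeq0$ and $\Lambda^\circ\simeq0$.

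It remains to identify the means. Jensen's inequality and \eqref{conc} give $1\le\E e^{L^\circ}=O(1)$. So $\E L=V+O(1)$ by \eqref{annealed}, which proves \eqref{logdet}. Likewise $\E(e^{\Lambda^\circ}-1)^2\le\E e^{2\Lambda^\circ}-1\to0$, and the Cauchy--Schwarz inequality gives
\[
\Bigg|\frac{\E e^{L^\circ+\Lambda^\circ}}{\E e^{L^\circ}}-1\Bigg|^2\le\E e^{2L^\circ}\;\E(e^{\Lambda^\circ}-1)^2\to0.
\]
Hence $\log(\E e^{L+\Lambda}/\E e^L)=\E\Lambda+o(1)$. Together with \eqref{annealed}, this proves \eqref{master}.\qed

\section{Proof of Theorem \ref{thm:qda}}\label{app:qda}

Fix $i$ and put $\bd_j=\bmu_i-\hat\bmu_j$. As in \cite{source}, substituting $\bx=\bmu_i+\bS_i^{1/2}\bz$ gives
\[
2W^{\rm QDA}(\bx)=\bz^\top\bB\bz+2\bz^\top\br-\xi,
\]
where $\bB=\bS_i^{1/2}(\bH_1-\bH_0)\bS_i^{1/2}$, $\br=\bS_i^{1/2}(\bH_1\bd_1-\bH_0\bd_0)$ and
\[
\xi=-\log\frac{|\bH_0|}{|\bH_1|}+\bd_0^\top\bH_0\bd_0-\bd_1^\top\bH_1\bd_1+2\log\frac{\pi_1}{\pi_0}.
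\]

\subsection{The Coefficients of the Score}

Under Assumptions \ref{as:data}--\ref{as:mean} alone, we claim that almost surely
\begin{equation}\label{coeff}
\frac{\|\br\|^2}{p}\to0,\qquad
\frac{\xi}{\sqrt p}-\overline\xi_i\to0,\qquad
\frac{\tr\bB}{\sqrt p}-\overline b_i\to0,\qquad
\frac{\tr\bB^2}{p}-B_i^\star\to0.
\end{equation}
Since $\hat\bmu_j-\bmu_j\sim\mathcal N(\mathbf 0,\bS_j/n_j)$, its norm is almost surely bounded, by \eqref{conc}. Thus $\|\br\|=O(p^{1/4})$, which is the first limit, and
\[
\bd_0^\top\bH_0\bd_0-\bd_1^\top\bH_1\bd_1=(-1)^{i+1}\bmu^\top\bH_{1-i}\bmu+O(p^{1/4}).
\]
The second limit follows from \eqref{logdet} and from \eqref{three} with $\bu=p^{-1/4}\bmu$. The third is \eqref{three} with $\bA=\bS_i$. For the fourth, write
\[
\tr\bB^2=\tr(\bS_i\bH_0)^2+\tr(\bS_i\bH_1)^2-2\tr\bS_i\bH_1\bS_i\bH_0.
\]
By \eqref{three}, $\tr(\bS_i\bH_j)^2=\tr(\bS_i\bT_j)^2+q_{ij}+o(p)$. In the last term, apply the middle relation of \eqref{three} to $\bH_0$ with the independent matrix $\bA=\bS_i\bH_1\bS_i$, and then to $\bH_1$ with $\bA=\bS_i\bT_0\bS_i$. This replaces both $\bH_j$ by $\bT_j$ at a cost of $o(\sqrt p)$, and proves \eqref{coeff}.

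\subsection{The Denominator}

The three terms of $B_i^\star$ are non-negative. Moreover,
\[
q_{ii}\ge\gamma^2\tau^2n_i\phi_i^2,\qquad
\phi_i\ge\frac{[\tr\bS_i]^2}{p\,n_i(1+\gamma\|\bS_i\|)^2}.
\]
So Assumption \ref{as:nondeg} gives $\liminf B_i^\star>0$. The converse also holds, since $B_i^\star=O(p^{-1}\tr\bS_i)$.

To compare $B_i^\star$ with $\overline B_i$, note that $\tr(\bS_i\bT_i)^2+q_{ii}=n_i\phi_i/(1-\gamma^2\phi_i\tilde\phi_i)$. As $\bT_{1-i}$ commutes with $\bS_{1-i}$,
\[
\overline B_i-B_i^\star=\frac{\tr\bS_i^2\bT_{1-i}^2-\tr(\bS_i\bT_{1-i})^2}{p}
=\frac{\|\bS_i\bT_{1-i}-\bT_{1-i}\bS_i\|_F^2}{2p}\le\frac{2\|\bS_0-\bS_1\|_F^2}{p}.
\]
Under Assumption \ref{as:close} this is $O(p^{-1/2})$. Let $\beta$ stand for $\overline B_i$ in the first assertion of the theorem and for $B_i^\star$ in the second. In both cases, $\liminf\beta>0$ and $\tr\bB^2/(p\beta)\asto1$.

\subsection{The Gaussian Limit}

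Fix a sequence of training sets along which these limits hold. Since $\|\bB\|=O(1)$, for every real $s$ and all large $p$,
\[
\log\E_{\bz}\exp\Big(s\,\frac{\bz^\top\bB\bz-\tr\bB}{\sqrt{2p\beta}}\Big)
=-\frac12\log\Big|\bI-\frac{2s\bB}{\sqrt{2p\beta}}\Big|-\frac{s\tr\bB}{\sqrt{2p\beta}}
=\frac{s^2\tr\bB^2}{2p\beta}+O(p^{-1/2})\to\frac{s^2}{2}.
\]
The centered variable $\bz^\top\br/\sqrt p$ has variance $\|\br\|^2/p\to0$. By \eqref{coeff} and Slutsky's lemma,
\[
Y=\frac{2p^{-1/2}W^{\rm QDA}(\bx)+\overline\xi_i-\overline b_i}{\sqrt{2\beta}}
\]
converges in law to $\mathcal N(0,1)$. The convergence of the distribution functions is uniform because $\Phi$ is continuous. The error event is $(-1)^iY<(-1)^i(\overline\xi_i-\overline b_i)/\sqrt{2\beta}$, so the theorem follows.\qed

\section{Proof of Theorem \ref{thm:lda}}\label{app:lda}

We first show that, for bounded $\bu$ independent of $\bH$,
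\begin{equation}\label{two}
\bu^\top\bH\bS_i\bH\bu\simeq\bu^\top\widetilde\bT_i\bu.
\end{equation}
We use a standard finite difference argument, as in \cite{latourelle}. For $s\in[0,1]$, let
\[
\bH(s)=(\bH^{-1}+s\bS_i)^{-1},\qquad
\bT(s)=\Big(\bI+s\bS_i+\sum_jt_j(s)\bC_j\Big)^{-1},\qquad
\frac{n_j}{t_j(s)}=n_j+\tr\bC_j\bT(s).
\]
Multiplication on both sides by $(\bI+s\bS_i)^{1/2}$ turns $\bH(s)$ and $\bT(s)$ into the matrices $\bQ$ and $\bT$ associated with $(\bI+s\bS_i)^{-1/2}\bC_j(\bI+s\bS_i)^{-1/2}$. Hence $\bt(s)$ is well defined, \eqref{gap} holds uniformly in $s$, and Corollary \ref{cor} gives $\bu^\top\bH(s)\bu\simeq\bu^\top\bT(s)\bu$ for each fixed $s$.

Up to diagonal factors, the Jacobian of the equations for $\bt(s)$ is $\bI-\bO$. So $\bt(s)$ is smooth, by the implicit function theorem. With $v_j=\sqrt{n_j}\,t_j'/t_j$, differentiation gives, at every $s$,
\[
(\bI-\bO)\bv=\ba(\bS_i),\qquad -\bT'=\bT(\bS_i+v_0\bK_0+v_1\bK_1)\bT.
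\]
In particular $-\bT'(0)=\widetilde\bT_i$. Since $\ba(\bS_i)=O(\sqrt p)$, \eqref{gap} shows that $t_j'$ and $\|\bT'\|$ are $O(1)$. Then $\bO'=O(1)$ and $\ba(\bS_i)'=O(\sqrt p)$, so a second differentiation gives $\bv'=O(\sqrt p)$ and $\|\bT''\|=O(1)$. Also $-\bH'(0)=\bH\bS_i\bH$ and $\|\bH''\|\le2\|\bS_i\|^2$. By Taylor's formula,
\[
|\bu^\top(\bH\bS_i\bH-\widetilde\bT_i)\bu|\le\frac{|\bu^\top(\bH(s)-\bT(s))\bu|+|\bu^\top(\bH-\bT)\bu|}{s}+Cs,
\]
with $C$ independent of $p$ and $s$. Taking $s$ small and fixed proves \eqref{two}.

Put again $\bd_j=\bmu_i-\hat\bmu_j$, so that
\[
G_i=\tfrac12(\bd_1^\top\bH\bd_1-\bd_0^\top\bH\bd_0),\qquad
D_i=(\bd_1-\bd_0)^\top\bH\bS_i\bH(\bd_1-\bd_0).
\]
Each of the vectors $\bd\in\{\bd_0,\bd_1,\bd_1-\bd_0\}$ is independent of $\bH$ and Gaussian, with bounded mean and a covariance of norm $O(1/p)$. By \eqref{conc}, it is almost surely bounded. Applying \eqref{three} and \eqref{two} to $\bu=\bd/(1+\|\bd\|)$, we may replace $\bH$ by $\bT$ in $G_i$, and $\bH\bS_i\bH$ by $\widetilde\bT_i$ in $D_i$.

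Let $\bA$ be $\bT$ or $\widetilde\bT_i$. It has bounded norm, and $\bA\succeq0$ because $\bv=\sum_{m\ge0}\bO^m\ba(\bS_i)$ has non-negative entries. The variable $\|\bA^{1/2}\bd\|$ has bounded mean and is $O(p^{-1/2})$-Lipschitz in a standard Gaussian vector. So \eqref{conc} gives $\bd^\top\bA\bd-\E\,\bd^\top\bA\bd\asto0$. Evaluating these expectations gives $\overline G_i$ and $\overline D_i$. Finally, when $D_i>0$ the conditional error equals $\Phi\big((-1)^i[\log(\pi_1/\pi_0)-G_i]/\sqrt{D_i}\big)$, which yields the last assertion.\qed

\end{document}
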